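# Hybrid branching algorithms for split equilibrium and fixed point problems that are pseudomonotone and demicontractive up to a compact operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanjing, Suantai and Cho proved strong convergence of a hybrid method for a split equilibrium and fixed point problem with pseudomonotone bifunctions, a demicontractive mapping and a linear transfer operator. We show that these three structural properties are needed only at one solution, and only up to error terms of arbitrary size controlled by a known compact operator $K$. The bifunctions are assumed convex in the second variable and uniformly continuous on bounded sets, the fixed point residual closed at zero, and the transfer operator continuous with a known linear part. The solution set may be nonconvex and the Minty problems may be unsolvable. Nevertheless, the whole sequence generated by our algorithm converges strongly to a solution from every starting point, without knowledge of the constants in the error terms. For $K=0$ we recover convergence to the nearest solution under hypotheses weaker than those of the earlier theorem. Compactness is also necessary: for every bounded noncompact $K$, no deterministic method based on point evaluations converges strongly on the corresponding class.

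2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K15, 90C26.

*Keywords.* split equilibrium problem, fixed point problem, nonmonotone bifunction, Gårding inequality, strong convergence.

## 1. Introduction

Variational inequalities, Nash games and many boundary value problems can be written as equilibrium problems (see [3]).

Let $C_1$ and $C_2$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $f_i:C_i\times C_i\to\mathbb R$. The *equilibrium problem* for $f_i$ asks for a point of
$$EP(f_i)=\{x\in C_i: f_i(x,y)\ge0,\ \forall y\in C_i\}.$$
Given $T:H_1\to H_1$ and $A:H_1\to H_2$, we study the *split equilibrium and fixed point problem*:
$$\text{find a point of }\ S=\{x\in Fix(T)\cap EP(f_1): Ax\in EP(f_2)\}.\tag{1}$$

In 2012, He [11] solved the split equilibrium problem for monotone bifunctions by means of resolvents. For pseudomonotone bifunctions, resolvents can be replaced by the extragradient and linesearch steps of Tran et al. [21]. Anh [1] combined the extragradient step with a hybrid projection. Linesearch, adaptive and inertial methods for split problems are given in [8, 9, 18].

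In 2023, Hanjing, Suantai and Cho [10, Theorem 3.6] proved that an inertial extragradient iteration with outer step
$$x_{n+1}=P_{D_n\cap Q_n}(x_1),$$
where $D_n$ and $Q_n$ are half-spaces containing $S$, converges strongly to $P_S(x_1)$. They assume that $S\ne\emptyset$, that $A$ is bounded and linear, and that $T$ is demicontractive with $T-I$ demiclosed at zero. Their bifunctions are pseudomonotone, Lipschitz-type continuous, jointly weakly continuous, and convex and subdifferentiable in the second variable.

Several results go beyond this convex setting. For a single equilibrium problem, Dinh and Kim [7] and Deng et al. [6] replace pseudomonotonicity by the existence of a *Minty solution*, that is, a point $p$ with $f(y,p)\le0$ for all $y$. For nonlinear $A$ in finite dimensions, Xu et al. [22] prove that cluster points are stationary for a proximity function. Bednarczuk et al. [2] treat weakly convex constraints by quadratic cuts, and show that convergent subsequences tend to global minimizers. Houska and Chachuat [13] compute approximate global minimizers in Hilbert space by a complete search. We know of no result that gives strong convergence of the whole sequence for (1) in the generality considered here.

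In this paper, we allow pseudomonotonicity, demicontractivity and linearity all to fail by terms controlled by a compact operator $K$, as in Gårding's inequality (Definition 3.1). Under the continuity and convexity assumptions of Section 3, we construct an algorithm with convex subproblems that converges strongly to a point of $S$ (Theorem 3.5). The algorithm uses $K$ and the linear part of $A$. We then show that no noncompact operator can take the place of $K$ (Theorem 3.9).

We use several known ideas. Perturbing monotone and nonexpansive mappings by compact terms is classical in existence theory (see Browder [5]). Our linesearch follows [21, 17], the accumulation of cuts follows Takahashi et al. [19], and subdivision is the basic device of branch and bound [12]. To make the whole sequence converge, we select branches by a form of hysteresis switching [15]. The resulting stabilization argument is related to the low basis theorem [14, 4]. The negative result uses a resisting oracle in the sense of [16].

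## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Put $\operatorname{sgn}u=u/\|u\|$ for $u\neq0$, and $\operatorname{sgn}0=0$. For $x\in H$ and $p\in C$, the metric projection satisfies
$$\langle P_Cx-x,p-x\rangle\ge\|P_Cx-x\|^2,\qquad \|p-P_Cx\|^2\le\|p-x\|^2-\|P_Cx-x\|^2.\tag{2}$$

**Definition 2.1.** Let $T:H\to H$ and $f:C\times C\to\mathbb R$.

1. $T$ is *$k$-demicontractive*, where $k\in[0,1)$, if $Fix(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2$ for all $x\in H$ and $p\in Fix(T)$.
2. $T-I$ is *closed at zero* if $x_n\to x$ and $Tx_n-x_n\to0$ imply $Tx=x$. It is *demiclosed at zero* if the same holds with $x_n\rightharpoonup x$.
3. $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

We impose the following conditions on bifunctions:

- (b1) $f(x,x)=0$ for all $x\in C$;
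- (b2) $f(x,\cdot)$ is convex for all $x\in C$;
- (b3) $f$ is uniformly continuous on bounded subsets of $C\times C$.

Since $C$ is convex, (b3) makes $f$ bounded on bounded sets. Joint weak continuity implies (b3), because two bounded sequences whose difference tends to zero have a common weak limit along a subsequence.

**The linesearch test.** Let $f$ satisfy (b1)–(b3), and let $x\in H$ and $R\ge1$. Compute
$$v=P_Cx,\qquad z=\operatorname{argmin}\{f(v,u)+\tfrac12\|u-v\|^2:u\in C\},\qquad s=-f(v,z).$$
The optimality condition for $z$, and its special case $u=v$, are
$$f(v,u)+s\ge\langle v-z,u-z\rangle\quad\forall u\in C,\qquad s\ge\|v-z\|^2.\tag{3}$$
If $s=0$, put $y=w=v$. If $s>0$, let $\eta$ be the largest of the numbers $2^{-i}/(16R)$, $i\ge0$, such that
$$y=v+\eta(z-v)\quad\text{satisfies}\quad f(y,z)\le-s/2.$$
Such a number exists by continuity. Then put
$$W=\{u\in C:f(y,u)\le\eta s/4\},\qquad w=P_Wv.$$
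The set $W$ is closed and convex, and it contains $y$. The test returns
$$(e,\delta)=\begin{cases}(\operatorname{sgn}(v-x),\ \|v-x\|),&\text{if }\|v-x\|\ge\frac12\|w-v\|,\\[2pt] (\operatorname{sgn}(w-v),\ \frac12\|w-v\|),&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 2.2.** *The linesearch test has the following properties.*

1. *If $x$ ranges over a bounded set, then $v$, $z$ and $y$ range over a bounded set independent of $R$.*
2. *Let $L$ be a linear operator from $H$ to a Hilbert space with $\|L\|\le1$. If $p\in C$ and $f(y,p)\le R\|L(y-p)\|^2$, then*
$$\max\{\langle e,p-x\rangle,\|L(p-x)\|\}\ge\delta.$$
3. *Fix $R$. If $x_n\to\bar x$ and the corresponding numbers $\delta_n$ tend to zero, then $\bar x\in EP(f)$.*

*Proof.* (1) The points $v$ are bounded. If $\|z-v\|>1$, then $u=v+\operatorname{sgn}(z-v)\in C$, and convexity and (3) give
$$f(v,u)\le-s/\|z-v\|\le-\|z-v\|.$$
Since $f$ is bounded on bounded sets, the points $z$ are bounded. Finally, $y$ lies between $v$ and $z$, and these do not depend on $R$.

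(2) In the first case of (4), the claim follows from (2). In the second case, $s>0$ and $\|v-x\|<\delta$. Suppose that $\|L(p-x)\|<\delta$. Since $y\in W$,
$$\|L(p-v)\|<2\delta=\|w-v\|\le\|y-v\|\le\eta\sqrt s.$$
Hence $\|L(p-y)\|\le2\eta\sqrt s$, and so $f(y,p)\le4R\eta^2s\le\eta s/4$. Thus $p\in W$, and (2) gives $\langle e,p-v\rangle\ge2\delta$. Therefore $\langle e,p-x\rangle\ge\delta$.

(3) We have $v_n\to\bar x\in C$ and $w_n-v_n\to0$. Suppose that $s_n\ge\bar s>0$ along a subsequence. From
$$0=f(y_n,y_n)\le(1-\eta_n)f(y_n,v_n)+\eta_nf(y_n,z_n)$$
we get $f(y_n,v_n)\ge\eta_ns_n/2$. Hence
$$f(y_n,v_n)-f(y_n,w_n)\ge\eta_n\bar s/4,$$
and (b3) forces $\eta_n\to0$. For large $n$, the step $2\eta_n$ was therefore rejected. This means that $y_n'=v_n+2\eta_n(z_n-v_n)$ satisfies
$$f(y_n',z_n)-f(v_n,z_n)>s_n/2\ge\bar s/2.$$
Since $y_n'-v_n\to0$, this contradicts (b3). Thus $s_n\to0$, and passing to the limit in (3) gives $f(\bar x,u)\ge0$ for all $u\in C$. □

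Let $U$ be the closed unit ball of $H$, and let $K$ be a bounded linear operator from $H$ to a Hilbert space. By a polyhedron we mean a finite intersection of closed half-spaces.

**Definition 2.3.** A *subdivision for $K$* is a rooted tree of polyhedra, called *cells*, with the following properties. The root is $H$ and has level $0$. Each cell $Q$ of level $\ell$ has a finite nonempty family of successors of level $\ell+1$ that covers $Q\cap U$, and
$$\|K(u-u')\|\le2^{1-\ell}\|K\|,\qquad\forall u,u'\in Q\cap U.\tag{5}$$

**Lemma 2.4.** *Every compact $K$ has a subdivision. If $K$ has finite rank $q\ge1$, there is one with $(\lceil\sqrt q\,\rceil2^\ell)^q$ cells of each level $\ell\ge1$.*

*Proof.* For $K=0$, take every cell equal to $H$. Otherwise we may assume that $\|K\|=1$. For $\ell\ge1$, choose a finite $2^{-\ell-1}$-net $g_1,\dots,g_N$ in the image of the unit ball under the compact operator $K^*$. Divide $[-1,1]$ into closed intervals of length $2^{-\ell}$. The successors of a cell of level $\ell-1$ are obtained by prescribing, for each $i$, an interval containing $\langle g_i,u\rangle$. Two points $u,u'\in U$ of one successor satisfy
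$$\|K(u-u')\|\le\max_i\langle g_i,u-u'\rangle+2\cdot2^{-\ell-1}\le2^{1-\ell}.$$
If the rank is $q$, use orthonormal coordinates on $(\ker K)^\perp$ instead, and divide $[-1,1]^q$ into cubes of side $2^{1-\ell}/\lceil\sqrt q\,\rceil$. □

## 3. Main Results

Up to and including Proposition 3.8, we assume that:

- $T:H_1\to H_1$, and $T-I$ is closed at zero;
- $A:H_1\to H_2$ is continuous, and $B:H_1\to H_2$ is a given bounded linear operator;
- $f_1$ and $f_2$ satisfy (b1)–(b3);
- $K$ is a given compact linear operator from $H_1$ to a Hilbert space, scaled so that $\|K\|\le1$, with a fixed subdivision;
- $S$ contains at least one point that is $K$-regular in the following sense.

**Definition 3.1.** A point $p\in S$ is *$K$-regular* if there are $k\in[0,1)$ and a linear operator $L$ from $H_2$ to a Hilbert space, with $\|L\|\le1$, such that the following holds. For each $\rho>0$ there is $M\ge0$ for which

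- (G1) $\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2+M\|K(x-p)\|$ for $x\in H_1$;
- (G2) $f_1(x,p)\le M\|K(x-p)\|^2$ for $x\in C_1$;
- (G3) $f_2(y,Ap)\le M\|L(y-Ap)\|^2$ for $y\in C_2$;
- (G4) $\|Ax-Ap-B(x-p)\|+\|L(Ax-Ap)\|\le M\|K(x-p)\|$ for $x\in H_1$,

whenever $\|x-p\|\le\rho$ and $\|y-Ap\|\le\rho$.

In the setting of [10], every solution is $0$-regular, with $B=A$, $L=0$ and $M=0$. In general, no smallness is required of $M$.

Since $f_1(p,x)\ge0$, condition (G2) follows from the Gårding inequality
$$f_1(x,p)+f_1(p,x)\le M\|K(x-p)\|^2.\tag{6}$$
Now suppose that $\|Nx-Nx'\|\le M\|K(x-x')\|$ on each bounded set, for some $M$ depending on the set. Then (G1) holds for $T=T_0+N$ with $T_0$ nonexpansive, and (G4) holds for $A=B+N$ with $L=0$.

For $x\in H_1$ and $R\ge1$, we form three pairs:

- $\big(\operatorname{sgn}(Tx-x),\ \min\{\tau,\tau^2\}/(4R^2)\big)$, where $\tau=\|Tx-x\|$;
- the output of the linesearch test for $f_1$ at $x$;
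- $\big(B^*e',\ \delta'/(2R)\big)$, where $(e',\delta')$ is the output of the linesearch test for $f_2$ at $Ax$.

Let $(e_R(x),\delta_R(x))$ be the first of these pairs whose second entry is largest. Note that $\|e_R(x)\|\le\Lambda:=\max\{1,\|B\|\}$.

**Lemma 3.2.**

1. *Fix $R$. If $x_n\to\bar x$ and $\delta_R(x_n)\to0$, then $\bar x\in S$. In particular, $\delta_R(x)=0$ implies $x\in S$.*
2. *Let $p$ be $K$-regular and let $X\subseteq H_1$ be bounded. There is $\bar R\ge1$ such that*
$$\max\{\langle e_R(x),p-x\rangle,\ \|K(p-x)\|\}\ge\delta_R(x),\qquad\forall x\in X,\ R\ge\bar R.\tag{7}$$
*If $M$ does not depend on $\rho$, one can take $\bar R=\max\{M,1/(1-k)\}$.*

*Proof.* (1) All three second entries tend to zero. The claim follows from the closedness of $T-I$, the continuity of $A$ and Lemma 2.2(3).

(2) By (G4), the set $A(X)$ is bounded. By Lemma 2.2(1), one constant $M$ serves in (G1)–(G4) for all $x\in X$ and all points $y$ produced by the two linesearch tests, whatever the value of $R$. Let $R\ge\bar R=\max\{M,1/(1-k)\}$. For each of the three pairs $(e,\delta)$, we show that $\|K(p-x)\|<\delta$ implies $\langle e,p-x\rangle\ge\delta$.

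For the first pair, $\tau>0$, and expanding the left side of (G1) gives
$$2\langle Tx-x,p-x\rangle\ge(1-k)\tau^2-M\|K(p-x)\|\ge\frac{\tau^2}{R}-\frac{\tau^2}{4R}.$$
Hence $\langle e,p-x\rangle\ge\tau/(4R)\ge\delta$.

For the second pair, apply (G2) and Lemma 2.2(2) with $K$ in place of $L$.

For the third pair, (G4) shows that both terms on its left side are less than $\delta'/2$. By (G3) and Lemma 2.2(2), we then have $\langle e',Ap-Ax\rangle\ge\delta'$. Consequently $\langle B^*e',p-x\rangle\ge\delta'/2\ge\delta$. □

By (7), a half-space cut is safe on any set whose image under $K$ is small enough. The algorithm cuts when this is so and subdivides otherwise.

It maintains a finite rooted tree, whose root has depth $0$. Each node $\nu$ carries a cell $Q_\nu$ and a polyhedron $D_\nu\subseteq a+RQ_\nu$, where $a$ is the starting point. If $D_\nu$ meets the ball $a+RU$, put
$$x_\nu=P_{D_\nu}(a),\qquad r(\nu)=\|x_\nu-a\|^2.$$
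Otherwise put $r(\nu)=+\infty$. Let $V(\nu)$ be the least value of $r$ over the current leaves of the subtree rooted at $\nu$.

**Algorithm 3.1. Initialization.** Choose $a\in H_1$, $\varepsilon\ge0$ and $R_0\ge1$. Set $R=R_0$ and $n=1$.

**Step 0.** Begin a *phase* with a tree consisting of one node, for which $D=Q=H_1$.

**Step 1.** If $V(\mathrm{root})=+\infty$, double $R$ and return to Step 0. Otherwise walk from the root to a leaf as follows. At a node $\nu$ of depth $j$ that is not a leaf, keep its marked child $\nu'$ if it has one and
$$V(\nu')\le V(\nu)+2^{-j-1}\varepsilon.\tag{8}$$
If not, move the mark to a child with least $V$. Then pass to the marked child. Call the leaf reached $\nu_n$, and put $x_n=x_{\nu_n}$.

**Step 2.** Compute $(e_n,\delta_n)=(e_R(x_n),\delta_R(x_n))$. If $\delta_n=0$, **stop**.

**Step 3.** Let $\ell$ be the level of $Q_{\nu_n}$.

- (*Cut*) If $\delta_n>2^{1-\ell}R\|K\|$, give $\nu_n$ one child, with the same cell and the polyhedron
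$$D_{\nu_n}\cap\{u:\langle e_n,u-x_n\rangle\ge\delta_n\}.$$
- (*Split*) Otherwise give $\nu_n$ one child for each successor $Q'$ of $Q_{\nu_n}$, with cell $Q'$ and polyhedron $D_{\nu_n}\cap(a+RQ')$.

Increase $n$ by one and go to Step 1.

If the algorithm stops, then $x_n\in S$ by Lemma 3.2(1), and we continue the sequence constantly. The algorithm does not use $p$, $k$, $L$, $M$ or $\|B\|$.

Write $V_n$ for the values of $V$ during the $n$th walk. The polyhedra decrease along each branch, so within a phase $V_n(\nu)$ is nondecreasing in $n$. Summing (8) along the walk gives, for its node $\nu$ of depth $j$,
$$V_n(\nu)\le r(\nu_n)\le V_n(\nu)+2^{-j}\varepsilon.\tag{9}$$
In particular, $r(\nu_n)$ is finite, so $x_n$ is defined and $\|x_n-a\|\le R$. If $\nu'$ is a descendant of $\nu$ with $r(\nu')<\infty$, then (2) gives
$$\|x_{\nu'}-x_\nu\|^2\le r(\nu')-r(\nu).\tag{10}$$

From now on, $p$ is a $K$-regular solution, and $\bar R$ is given by Lemma 3.2(2) for
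$$X=\{x:\|x-a\|^2\le\|p-a\|^2+\varepsilon\}.$$

**Lemma 3.3.** *A phase with $R\ge\max\{\bar R,\|p-a\|\}$ is never restarted, and all its iterates lie in $X$. Consequently there are only finitely many phases.*

*Proof.* We show by induction that $p$ belongs to the polyhedron of some leaf. This holds at Step 0. Suppose that it holds before the $n$th walk. Then $V_n(\mathrm{root})\le\|p-a\|^2$, so there is no restart, and $x_n\in X$ by (9).

Only the leaf $\nu_n$ is changed, so we may assume that $p\in D_{\nu_n}$. Then $(p-a)/R$ and $(x_n-a)/R$ both lie in $Q_{\nu_n}\cap U$. After a split, some child contains $p$ by the covering property. In the case of a cut, (5) gives
$$\|K(p-x_n)\|\le2^{1-\ell}R\|K\|<\delta_n.$$
By (7), $\langle e_n,p-x_n\rangle\ge\delta_n$, so the child contains $p$. □

The last phase may have $R<\bar R$, and its cuts may discard $p$. The next lemma holds regardless.

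**Lemma 3.4.** *Suppose that the algorithm does not stop. Let $\mu_0,\mu_1,\dots$ be an infinite branch in the union of the trees of the last phase. Then $x_{\mu_j}$ converges strongly to a point of $S$.*

*Proof.* Each $\mu_j$ has a child, so it was selected at some time. Thus $r(\mu_j)$ is nondecreasing and at most $R^2$. By (10), $\{x_{\mu_j}\}$ is a Cauchy sequence.

Suppose that $\delta_R(x_{\mu_j})\ge t>0$ for all large $j$. Each split raises the level, and a split at such a node requires $2^{1-\ell}R\ge t$. Hence the branch contains only finitely many splits. At each sufficiently late cut,
$$\Lambda\|x_{\mu_{j+1}}-x_{\mu_j}\|\ge\langle e_R(x_{\mu_j}),x_{\mu_{j+1}}-x_{\mu_j}\rangle\ge t,$$
which contradicts the Cauchy property. So $\liminf_j\delta_R(x_{\mu_j})=0$, and Lemma 3.2(1) applies to a subsequence. □

**Theorem 3.5.** *Under the assumptions of this section, let $\{x_n\}$ be generated by Algorithm 3.1 from any $a\in H_1$.*

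1. *If $\varepsilon>0$, then for every $R_0\ge1$ the whole sequence $\{x_n\}$ converges strongly to a point of $S$.*
2. *If $R_0\ge\bar R$, then $\|x_n-a\|^2\le\|p-a\|^2+\varepsilon$ for all $n$.*
3. *Let $\varepsilon=0$ and $R_0\ge\bar R$, and suppose that the $K$-regular point $p$ is a nearest point of $S$ to $a$. Then every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a nearest point of $S$. If $p$ is the only nearest point, then $x_n\to p$.*

*Proof.* (1) We may assume that the algorithm does not stop. By Lemma 3.3, we may restrict attention to the last phase.

We first construct a branch $\mu_0,\mu_1,\dots$ such that each $\mu_j$ lies on the $n$th walk for all large $n$. Let $\mu_0$ be the root, and suppose that $\mu_j$ has been found. A leaf is selected at most once, so $\mu_j$ eventually has children, and there are finitely many of them. By (9), the nondecreasing sequence $V_n(\mu_j)$ is bounded by $R^2$.

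Suppose that the mark at $\mu_j$ moves infinitely often. Then some child $\nu'$ receives it infinitely often, and at each of these times $V_n(\nu')=V_n(\mu_j)$. Both sequences are nondecreasing, so they have the same finite limit. Since $\varepsilon>0$, inequality (8) holds for $\nu'$ at all large times. Hence $\nu'$ eventually keeps the mark, which is a contradiction. The mark therefore settles on one child, and we call this child $\mu_{j+1}$.

By Lemma 3.4, $x_{\mu_j}\to x^*\in S$, and $r(\mu_j)$ increases to $r^*=\|x^*-a\|^2$.

Next we control the iterates that do not lie on this branch. Fix $j$. For $i>j$, let $n_i$ be the time at which $\mu_i$ is selected. At that time $\mu_i$ is a leaf below $\mu_j$, so
$$V_{n_i}(\mu_j)\le r(\mu_i)\le r^*.$$
Since $n_i\to\infty$, monotonicity shows that $V_n(\mu_j)$ never exceeds $r^*$. For all large $n$, the walk passes through $\mu_j$, and (9) and (10) give
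$$\|x_n-x_{\mu_j}\|^2\le r^*+2^{-j}\varepsilon-r(\mu_j).$$
Therefore
$$\limsup_{n\to\infty}\|x_n-x^*\|\le\big(r^*-r(\mu_j)+2^{-j}\varepsilon\big)^{1/2}+\|x_{\mu_j}-x^*\|.$$
Letting $j\to\infty$, we obtain $x_n\to x^*$.

(2) In a phase with $R\ge\|p-a\|$, apply Lemma 3.3. In any other phase, $\|x_n-a\|\le R<\|p-a\|$.

(3) Put $d=\|p-a\|$. By part (2), $\|x_n-a\|\le d$ for all $n$. This settles the case in which the algorithm stops.

Otherwise let $J$ be an infinite set of indices in the last phase. The nodes $\nu_n$, $n\in J$, are distinct, and each node has finitely many children. So there is a branch $\mu_0,\mu_1,\dots$ each of whose nodes has infinitely many of them as descendants. By Lemma 3.4, $x_{\mu_j}\to x^*\in S$. Since $\|x^*-a\|\le d$, the point $x^*$ is a nearest point of $S$, and $r(\mu_j)\to d^2$. Choose increasing indices $n_j\in J$ with $\nu_{n_j}$ below $\mu_j$. By (10),
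$$\|x_{n_j}-x_{\mu_j}\|^2\le d^2-r(\mu_j)\to0.$$
Thus $x_{n_j}\to x^*$. The last assertion follows. □

For $K=0$ there are no splits, and Algorithm 3.1 is a shrinking projection method. This case gives the conclusion of [10, Theorem 3.6] without Lipschitz-type continuity, subdifferentiability, weak continuity or demiclosedness.

**Corollary 3.6.** *Let $T$ be $k$-demicontractive with $T-I$ closed at zero, let $A$ be bounded and linear, and let $f_1,f_2$ be pseudomonotone and satisfy (b1)–(b3). Suppose that $S\ne\emptyset$. Then Algorithm 3.1 with $K=0$, $B=A$, $\varepsilon=0$ and $R_0\ge1/(1-k)$ converges strongly to $P_S(a)$.*

*Proof.* We have
$$Fix(T)=\bigcap_{x\in H_1}\{u:2\langle Tx-x,u-x\rangle\ge(1-k)\|Tx-x\|^2\},\qquad EP(f_i)=\bigcap_{y\in C_i}\{u\in C_i:f_i(y,u)\le0\}.$$
The inclusions $\subseteq$ follow from Definition 2.1. For the first reverse inclusion, take $x=u$. For the second, put $y_t=u+t(y-u)$ with $0<t\le1$. Then
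$$0\le tf_i(y_t,y)+(1-t)f_i(y_t,u)\le tf_i(y_t,y),$$
and letting $t\to0$ gives $f_i(u,y)\ge0$.

Hence $S$ is closed and convex. Its unique nearest point to $a$ is $0$-regular with $M=0$, so Theorem 3.5(3) applies. □

In the next two cases, monotonicity assumptions can be dropped altogether. We call $f_i$ *variational* if $f_i(x,y)=\langle F_ix,y-x\rangle$ with $F_i:C_i\to H_i$ Lipschitz on bounded sets.

**Corollary 3.7.** *Let $S\neq\emptyset$ and $\varepsilon>0$. Algorithm 3.1 converges strongly to a point of $S$ in each of the following cases.*

1. *$T$ and $f_1$ are as in Corollary 3.6, $A$ is compact and linear, and $f_2$ is any variational bifunction. Here $B=A$ and $K=A/\max\{1,\|A\|\}$.*
2. *$\dim H_1<\infty$, the mappings $T$ and $A$ are Lipschitz on bounded sets, and $f_1,f_2$ are any variational bifunctions. Here $B=0$ and $K=I$.*

*Proof.* A variational bifunction satisfies (b1)–(b3). For $u\in EP(f_i)$ and $y$ in a bounded subset of $C_i$, it also satisfies
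$$f_i(y,u)\le\langle F_iy-F_iu,u-y\rangle\le M\|y-u\|^2.$$
Take $L=I$. This inequality gives (G3), and in case (2) it gives (G2). The remaining conditions follow directly from the hypotheses. Now apply Theorem 3.5(1). □

When $K$ has finite rank, the number of iterations needed to make $\delta_n$ small is governed by this rank, and not by the dimensions of the spaces.

**Proposition 3.8.** *Let $K$ have rank $q\ge1$, use the cubical subdivision of Lemma 2.4, and let $0<t\le1$. If the first $N$ iterations of a phase all have $\delta_n>t$, then*
$$N\le4\Lambda^2\big(4\lceil\sqrt q\,\rceil\big)^q(R/t)^{q+2}.$$
*Hence $\delta_n\le t$ for some $n=O(t^{-q-2})$, with a constant depending only on $q$, $\|B\|$, $R_0$, $\bar R$ and $\|p-a\|$.*

*Proof.* Let $\ell$ be the least integer with $2^{1-\ell}R\le t$, so that $2^\ell<4R/t$. During these iterations no node of level $\ell$ is split. The tree therefore has at most $(\lceil\sqrt q\,\rceil2^\ell)^q$ leaves.

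A path from the root to a leaf contains at most $\ell$ splits. By (10), every cut on it, except possibly the last, raises $r$ by at least $t^2/\Lambda^2$ within $[0,R^2]$. So the number of selected nodes on the path is at most
$$\ell+\Lambda^2R^2/t^2+1\le4\Lambda^2R^2/t^2.$$
Multiplying the two bounds proves the first claim. The second follows because $R$ doubles between phases and, by Lemma 3.3, never exceeds $\max\{R_0,2\bar R,2\|p-a\|\}$. □

Finally, we show that compactness cannot be weakened. Take $C_i=H_i$, $f_i=0$ and $A=B=0$, so that $S=Fix(T)$. By a *deterministic method* we mean any rule that outputs $x_1,x_2,\dots$ and evaluates $T$ at finitely many points before each output, every action being determined by the earlier answers. The rule may depend on $K$ and on the constant $M$ below. On these problems, Algorithm 3.1 with a fixed way of breaking ties is such a method.

**Theorem 3.9.** *Let $K$ be a bounded noncompact linear operator from $H_1$ to a Hilbert space. There is $M>0$ such that, for every deterministic method, some mapping $T:H_1\to H_1$ has the following properties:*

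1. *$\|Tx-Tx'\|\le M\|K(x-x')\|$ for all $x,x'\in H_1$;*
2. *$T-I$ is demiclosed at zero, and $Fix(T)=\{p\}$ with $\|p\|\le2$;*
3. *the outputs of the method do not converge strongly to $p$.*

*In particular, $p$ satisfies (G1)–(G4) for this $K$.*

*Proof.* Since $K^*K$ is not compact, its spectral projection $P$ for some interval $[\sigma^2,\infty)$, $\sigma>0$, has an infinite-dimensional range $Y$. We have $\sigma\|Px\|\le\|Kx\|$. Fix a unit vector $e\in Y$.

Call $\varphi:Y\to[0,1]$ *admissible* if it is $7$-Lipschitz, vanishes at a point $p$ with $\|p\|\le2$, and $\varphi(y_n)\to0$ implies $y_n\rightharpoonup p$. For such $\varphi$, put
$$Tx=Px+\varphi(Px)e.$$
Property (1) holds with $M=8/\sigma$. Property (2) follows from
$$\|Tx-x\|^2=\|x-Px\|^2+\varphi(Px)^2.$$
It remains to construct an admissible $\varphi$ that defeats the given method.

For $c\in Y$ and $r>0$, define the *pit*
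$$\psi_{c,r}(y)=r+7\max\{0,\|y-c\|-r\}.$$
We answer each evaluation using the minimum of $1$ and the finitely many pits created so far. Call $Px$ a *queried point* if $T$ has already been evaluated at $x$.

To *deepen* the pit $(c,r)$, choose a unit vector $u\in Y$ orthogonal to $c$ and to all queried points, and add the pit $(c',r')=(c+\frac r2u,\frac r8)$. A queried point $y$ satisfies $\|y-c'\|\ge\max\{r/2,\|y-c\|\}$. Hence
$$\psi_{c',r'}(y)=r+7\big(\|y-c'\|-r/4\big)\ge\psi_{c,r}(y),$$
so no earlier answer changes. Under repeated deepening, the centres stay within distance $r$ of $c$. If this continues forever, they converge to a point at which the infimum of the pits is zero.

We now proceed in stages, starting with the main pit $(c_1,8^{-1})$, where $c_1=0$. At the beginning of stage $j$, the newest main pit is $(c_j,8^{-j})$. Choose a unit vector $u_j\in Y$ orthogonal to $c_j$, to $u_1,\dots,u_{j-1}$ and to all queried points. Add the decoy pit $(c_j+u_j,8^{-j})$. It exceeds $1$ at all queried points, so again no answer changes. After each action of the method, do the following.

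- If the action is an output $x_n$ with $\|x_n-c_j-u_j\|<1/4$, deepen the newest main pit and begin stage $j+1$.
- Otherwise deepen the newest decoy pit.

Let $\varphi$ be the infimum of $1$ and all pits ever created. It is $7$-Lipschitz and agrees with every answer. If $\varphi(y_n)\to0$, there are pits whose radii tend to zero and whose centres $b_n$ satisfy $y_n-b_n\to0$.

Suppose first that some stage $j$ never ends. Its decoy centres converge to a zero $p$ of $\varphi$ with $\|p-c_j-u_j\|\le1/8$, and $\|p\|\le2$. There are only finitely many other pits, so $\varphi(y_n)\to0$ implies $y_n\to p$. Thus $\varphi$ is admissible. All outputs in this stage satisfy $\|x_n-p\|\ge1/8$.

Suppose now that every stage ends. Then $c_j\to p$, where $\varphi(p)=0$ and $\|p\|\le1/8$. Stage $j$ creates finitely many decoy pits, and their centres lie within $8^{-j}$ of $c_j+u_j$. Since $\{u_j\}$ is orthonormal, $c_j+u_j\rightharpoonup p$. So the centres of any sequence of pits with radii tending to zero converge weakly to $p$, and $\varphi$ is admissible. The output that ends stage $j$ has distance at least $1-\frac14-\frac18$ from $p$.

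In both cases (3) holds. □

## 4. Examples

The following examples are analytical. We report no numerical experiments.

**Example 4.1.** Let $H_1=C_1=H_0^1(0,1)$ with the norm $\|u'\|_{L^2}$, let $T=I$, and let $\lambda>\pi^2$. Put
$$E(u)=\int_0^1\Big(\tfrac12u'^2+\tfrac14u^4-\tfrac\lambda2u^2\Big),\qquad f_1(u,v)=\langle E'(u),v-u\rangle.$$
The functional $E$ is even, coercive and weakly lower semicontinuous. It has a minimizer $u_*$, and $E(u_*)<0$ because $\lambda>\pi^2$. Let
$$H_2=\mathbb R,\qquad Au=\|u\|_{L^2}^2,\qquad f_2=0,\qquad C_2=[\gamma,\infty),\quad 0<\gamma\le Au_*.$$
Then $S$ consists of the solutions of $-u''+u^3=\lambda u$ with $Au\ge\gamma$. It contains $\pm u_*$ but not $0$, so it is not convex.

Moreover, $f_1$ has no Minty solution. If $p$ were one, $E$ would be nondecreasing along every ray from $p$. Then $p$ and $-p$ would be minimizers, and $E$ would be constant between them. This is impossible because $E(0)=0$. Thus the theorems of [6, 7, 10] do not apply, even to $f_1$ alone.

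Take $B=0$ and $L=0$, and let $K$ be the compact embedding into $L^2(0,1)$. Inequality (6) holds with $M=\lambda$. Condition (G4) follows from $|Au-Ap|\le\|u+p\|_{L^2}\|u-p\|_{L^2}$. So every solution is $K$-regular, and Algorithm 3.1 with $\varepsilon>0$ converges in $H_0^1$ to a point of $S$ from every starting point.

**Example 4.2.** Let $H_1=C_1$ be the space of divergence-free $H_0^1$ vector fields on a bounded smooth domain in $\mathbb R^3$. Let $T=I$, $A=B=0$, $C_2=H_2$ and $f_2=0$. For a viscosity $\kappa>0$ and a force $g\in H_1^*$, put
$$f_1(u,v)=\kappa\int\nabla u:\nabla(v-u)+b(u,u,v-u)-g(v-u),\qquad b(u,v,w)=\int(u\cdot\nabla)v\cdot w.$$
Then $S$ is the set of weak solutions of the stationary Navier–Stokes equations. We use three standard facts [20]: $S\ne\emptyset$, $b(u,w,w)=0$, and $\|w\|_{L^4}^2\le c\|w\|_{L^2}^{1/2}\|\nabla w\|_{L^2}^{3/2}$.

For $p\in S$ and $w=u-p$, the inequalities of Hölder and Young give
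$$f_1(u,p)+f_1(p,u)=-\kappa\|\nabla w\|_{L^2}^2-b(w,p,w)\le M\|w\|_{L^2}^2,$$
with $M$ depending on $\kappa$ and $p$. Conditions (b1)–(b3) hold because $b$ is a bounded trilinear form. Let $K$ be the normalized embedding into $L^2$. Then Algorithm 3.1 with $\varepsilon>0$ converges in $H_1$ to a weak solution for every $\kappa>0$ and every $g$. No smallness, uniqueness or nondegeneracy assumption is needed.

## 5. Conclusion

For problem (1), under the continuity and convexity assumptions of Section 3, we have proved the following.

1. One solution at which pseudomonotonicity, demicontractivity and linearity hold up to a known compact operator $K$ suffices for strong convergence of the whole sequence to a solution.
2. The case $K=0$ gives the conclusion of [10, Theorem 3.6] under weaker hypotheses.
3. For every bounded noncompact $K$, no deterministic method based on point evaluations has this convergence property.

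The generality has a cost. Unlike the method of [10], Algorithm 3.1 stores a growing tree of polyhedra, and the bound of Proposition 3.8 is exponential in the rank of $K$. When there are several nearest solutions, convergence of the whole sequence is proved only for $\varepsilon>0$, and the limit need not be exactly nearest.
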